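# What Is Reordering Worth? Tight Guarantees for Cascading and Cascade Routing of LLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Cascade routing extends a cascade of large language models (LLMs) in two ways: it may skip models, and it may run them in any order. This leaves three questions open: (1) how much quality reordering can add at a given budget, (2) whether the existing cascade routing algorithm secures this gain, and (3) how much reordering is enough. We answer all three for answer qualities that have arbitrary distributions and are independent given the query. Every strategy can be replaced by a cascade that follows any prescribed order, calls each model with the same probability, and keeps $3/4$ of every tail probability of the final quality. With $\beta\ge 1/2$ times the budget, the guarantee is $1-1/(4\beta)$, and this is tight. In contrast, cascade routing with exact estimates and optimally tuned hyperparameters guarantees exactly $1-1/e$, the same as choosing all models in advance. Finally, a cascade that makes $r$ passes over the models loses a $(\pi^2/6+o(1))/r^2$ fraction of the optimal quality in the worst case.

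## 1 Introduction

A system with access to several LLMs must decide which of them to call on each query. Dekoninck et al. (2025) formulate this as maximizing expected quality under a bound on expected cost. Their *cascade routing* algorithm repeatedly selects the most promising set of models, called a supermodel, runs its cheapest member, and plans again.

**Skipping and Reordering.** Compared with a classical cascade, this algorithm has two new freedoms. Skipping a model is easy to deploy. Reordering is harder: queries may move in one direction through a serving pipeline, or a batch job may load each model only once. It is therefore natural to ask what is lost by keeping the first freedom and giving up the second.

**Missing Guarantees.** The optimality theorem for cascade routing concerns a per-step problem in which future updates to the estimates are ignored. It does not compare the algorithm with the best adaptive strategy. For a fixed order, search theory offers two bounds. Prophet inequalities preserve half of quality minus cost (Kleinberg & Kleinberg, 2018), and independent rounding preserves a $1-1/e$ fraction of quality at equal cost (Asadpour & Nazerzadeh, 2016). To our knowledge, no better fraction was known.

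**This Work: Quantile Cascades.** We study a simple rule that sends to each model a prescribed share of the runs, namely those whose best answer so far is worst. Its output distribution obeys a scalar recursion at each quality level. This lets us compare it with an arbitrary adaptive strategy at all levels at once.

**Results.** Table 1 lists the resulting guarantees. A cascade that only skips, even in the least favorable order, has a better guarantee than the cascade routing algorithm, which reorders and searches over exponentially many supermodels.

*Table 1: Worst-case fraction of the optimal quality at the same expected budget, for qualities that are independent given the query. All entries are tight.*

| Strategy | Guarantee |
|---|---|
| One supermodel, chosen before any call | $1-1/e$ (known) |
| Cascade routing, optimally tuned | $1-1/e$ (Theorem 4) |
| Prescribed order with skipping | $3/4$ (Theorem 3) |
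| $r$ passes over a prescribed order | $1-(\pi^2/6+o(1))/r^2$ (Theorem 5) |

**Key Contributions.**

- We characterize the optimal cascade with skipping and determine its exact guarantee for every budget factor $\beta\ge1/2$ (§2, §3).
- We determine the exact guarantee of the cascade routing algorithm (§4).
- We determine the value of additional passes, including the leading constant (§5).

## 2 Cascading as Quantile Selection

This section identifies the best way to use a fixed order. The proof is in App. A.

**Brief Overview.** We first define the model and describe a strategy by the load it places on each LLM. We then show that, for given loads, one cascade dominates all others.

**Quality and Cost.** A query $x$ is drawn from a known distribution and observed. Running model $m_i$, for $1\le i\le k$, costs $c_i(x)\ge0$ and reveals a random quality $q_i\ge0$. Given $x$, the qualities $q_1,\dots,q_k$ are independent and have known distributions. All distributions have finite support.

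The dependence on $x$ represents ex-ante information. Noisy post-hoc estimates are also covered: if the pairs of true quality and observed signal are independent across models given $x$, take $q_i$ to be the posterior mean of the true quality.

**Definition 1 (Strategy).** A strategy $s$ runs models one at a time, each at most once, depending on $x$, its observations and its own coins. It returns the best quality $Y$ it has seen, with $Y=0$ if it runs nothing. We write $Q(s)=\mathbb E Y$ and $C(s)$ for its expected quality and cost. Its *loads* and *tails* are
$$\ell_i(x)=\Pr(s\text{ runs }m_i\mid x),\qquad T_s(z\mid x)=\Pr(Y>z\mid x).$$
We let $\mathrm{OPT}(B)=\max\{Q(s):C(s)\le B\}$.

**Definition 2 (Skip Cascade).** An *$r$-pass cascade* is a strategy whose sequence of model indices is always a concatenation of at most $r$ increasing sequences. A *skip cascade* is a one-pass cascade. We let $\mathrm{OPT}_r(B)$ be the best quality of an $r$-pass cascade with cost at most $B$.

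**Quantile Cascades.** Given target loads $u_i(x)\in[0,1]$, Algorithm 1 runs $m_i$ exactly when the best quality so far lies in the lowest $u_i(x)$ fraction of its distribution. All probabilities are conditional on $x$.

> **Algorithm 1: Quantile Cascade**
>
> **Input:** query $x$, target loads $u_1,\dots,u_k$
>
> Set $Y_0:=0$. For $i=1,\dots,k$:
>
> 1. Let $\theta_i$ be the smallest support point of $Y_{i-1}$ with $\Pr(Y_{i-1}\le\theta_i)\ge u_i$.
> 2. Set $\gamma_i:=(u_i-\Pr(Y_{i-1}<\theta_i))/\Pr(Y_{i-1}=\theta_i)$.
> 3. Run $m_i$ if $Y_{i-1}<\theta_i$, and with probability $\gamma_i$ if $Y_{i-1}=\theta_i$.
> 4. Let $Y_i$ be the best quality seen so far.
>
> **Output:** the answer with quality $Y_k$

**Theorem 1 (Optimal Skip Cascade).** *Fix $x$ and $z\ge0$, and let $p_i=\Pr(q_i>z\mid x)$. In the quantile cascade, $F_i=\Pr(Y_i\le z\mid x)$ satisfies*
$$F_0=1,\qquad F_i=F_{i-1}-p_i\min(u_i,F_{i-1}).\tag{1}$$
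*Every skip cascade $s$ with loads at most $u_1,\dots,u_k$ has $T_s(z\mid x)\le1-F_k$.*

The recursion supplies the distributions that Algorithm 1 needs. It also makes $\mathrm{OPT}_1(B)$ the value of a polynomial-size linear program. To see this, treat the loads as variables and replace (1), at each query and level, by $F_i\ge(1-p_i)F_{i-1}$ and $F_i\ge F_{i-1}-p_iu_i$.

**Example.** Let $q_1$ be uniform on $\{0.2,0.5,0.8\}$, let $q_2$ be uniform on $\{0,1\}$, and let $u=(1,1/2)$. The cascade always runs $m_2$ after seeing $0.2$, and does so half the time after seeing $0.5$. At level $z=0.5$, we get $F_1=2/3$ and $F_2=5/12$.

## 3 Skipping as a Substitute for Reordering

We now compare quantile cascades with unrestricted strategies. The proofs are in App. B.

**Brief Overview.** Our main theorem converts any strategy into a skip cascade by copying its loads. We then show that the resulting guarantee is optimal, relate it to prophet inequalities, and explain why independence is needed.

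**Theorem 2 (Fixed-Order Simulation).** *Let $s$ be any strategy, with loads $\ell_i(x)$, and let $\beta\ge1/2$. Let $s'$ be the quantile cascade with loads $u_i(x)=\min(1,\beta\ell_i(x))$. For every $x$ and $z\ge0$,*
$$T_{s'}(z\mid x)\ge\Big(1-\frac1{4\beta}\Big)T_s(z\mid x).$$
*For $\beta=1$, the stronger bound $T_{s'}\ge T_s-T_s^2/4$ holds.*

For $\beta=1$, the two strategies call every model equally often. They therefore use the same expected amount of money, compute and provider capacity. The guarantee also holds simultaneously for every nonnegative, nondecreasing function of the final quality.

**Theorem 3 (Price of a Fixed Order).** *For all $B\ge0$ and $\beta\ge1/2$,*
$$\mathrm{OPT}_1(\beta B)\ge\Big(1-\frac1{4\beta}\Big)\mathrm{OPT}(B).$$
*For each $\beta$, the constant is optimal, even with one query, binary qualities, and models ordered from cheapest to most expensive.*

Thus a prescribed order loses at most a quarter of the quality at equal budget. No constant increase of the budget removes the loss on all instances.

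**Example.** Suppose $m_1$ costs $1$ and is always correct, while $m_2$ is free and correct with probability $1/2$. Trying $m_2$ first gives quality $1$ with loads $(1/2,1)$. The quantile cascade runs $m_1$ with probability $1/2$ and then runs $m_2$, which gives quality $3/4$.

**Prior Work.** At $\beta=1/2$, Theorem 2 keeps half the quality at half the cost. This recovers the known factor $1/2$ for quality minus cost (Kleinberg & Kleinberg, 2018, Theorem 5).

For binary qualities, maximizing quality minus cost is a prophet problem with rewards in $[0,1]$. There, Hill & Kertz (1981) bound the additive loss by $1/4$, and Hill (1983) determines the whole region of attainable values. Our constants agree with theirs, and the example above is a version of their extremal example. Theorem 2 gives a multiplicative bound, allows graded qualities on any scale, and controls all loads and tails with a single cascade.

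**Role of Independence.** Under arbitrary dependence, no constant guarantee exists. Take $n$ models of cost $1$, of which exactly one is correct, with uniformly random index $J$. Append a model of cost $2$ and quality $J/n^2$. Running it first reveals $J$, so $\mathrm{OPT}(3)=1$. A skip cascade that tries up to $j$ of the first $n$ models succeeds with probability $j/n$ and pays at least $j/2$ in expectation. Hence $\mathrm{OPT}_1(3)\le7/n$.

## 4 Cascade Routing as Repeated Planning

We next determine how much of the optimum the cascade routing algorithm secures. The proof is in App. C.

**Brief Overview.** We give the algorithm exact estimates and its best hyperparameters, so that any remaining loss comes from its decision rule.

**Definition 3 (Cascade Routing; Dekoninck et al., 2025, Algorithm 3).** Fix prices $\lambda_1,\dots,\lambda_k>0$ and $\gamma\in[0,1]$, shared by all queries. At step $j$, with best quality $y$ so far, select a set $M$ of models not yet run that maximizes
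$$\mathbb E\Big[\max\big(y,\max_{i\in M}q_i\big)\,\Big|\,x\Big]-\lambda_j\sum_{i\in M}c_i(x).\tag{2}$$
Choose a cheapest maximizer with probability $\gamma$ and a most expensive one otherwise. Stop if $M$ is empty, and otherwise run its cheapest model. Remaining ties follow a fixed priority. Let $\mathrm{CR}(B)$ be the supremum of the quality over all hyperparameters with cost at most $B$.

**Theorem 4 (Guarantee of Cascade Routing).** *Every instance satisfies $\mathrm{CR}(B)\ge(1-1/e)\,\mathrm{OPT}(B)$. For each $\varepsilon>0$, there are an instance and a budget such that*
$$\mathrm{CR}(B)<(1-1/e+\varepsilon)\,\mathrm{OPT}_1(B)$$
*for every order of the models.*

**Example.** Consider many cheap models that each succeed rarely. Trying them until one succeeds is efficient, but (2) charges for all of them, including those that would never be run. The algorithm can therefore prefer one reliable model of mediocre quality. Once it holds that answer, the cheap models no longer justify their price. The proof builds such a trap for every price, and prevents step-dependent prices from avoiding it.

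## 5 Multiple Passes as Limited Reordering

Finally, we interpolate between a fixed order and a free one. The proof is in App. D.

**Brief Overview.** In a batch system, an $r$-pass cascade loads each model at most $r$ times. We measure its loss both at a fixed budget and at a fixed price.

For a price $\lambda>0$, let $\tau(\lambda)$ be the largest tradeoff $Q(s)-\lambda C(s)$ of any strategy, and let $\tau_r(\lambda)$ be the largest tradeoff of an $r$-pass cascade. Define
$$\alpha_r=\inf\frac{\mathrm{OPT}_r(B)}{\mathrm{OPT}(B)},\qquad \rho_r=\inf\frac{\tau_r(\lambda)}{\tau(\lambda)},$$
over all instances, budgets and prices with positive denominator. Theorem 3 gives $\alpha_1=3/4$. Write $\operatorname{sinc}t=(\sin t)/t$.

**Theorem 5 (Value of Additional Passes).** *For every $r\ge2$,*
$$\operatorname{sinc}\frac{\pi}{r}\le\rho_r\le\operatorname{sinc}\frac{\pi}{r+1}\qquad\text{and}\qquad\alpha_r\ge\rho_r.$$
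*As $r\to\infty$, we have $\alpha_r=1-(\pi^2/6+o(1))/r^2$.*

The theorem determines $\rho_r$ up to one pass. The cascade behind the lower bound uses one acceptance threshold per pass. These thresholds form a randomly shifted cosine grid of quantiles. The upper bounds apply to all $r$-pass cascades.

**Example.** Four passes always retain more than $90\%$ of the optimal quality, and thirteen retain more than $99\%$, whatever the number of models.

## 6 Related Work

**Routing and Cascading.** Chen et al. (2023) introduced budgeted LLM cascades, and Dekoninck et al. (2025) unified them with routing. Bouchard (2026) studies whether additional stages help. Belloni et al. (2026) learn a contextual Pandora's box strategy online, and Liu et al. (2026) optimize a sequence when only marginal success rates are known.

**Search and Prophet Inequalities.** For a fixed query and price, our unrestricted problem is that of Weitzman (1979). We use the capped-value analysis of Kleinberg et al. (2016), which also underlies the fixed-order results of Kleinberg & Kleinberg (2018) and Esfandiari et al. (2019). Ekbatani et al. (2024) obtain tight prophet inequalities when an accepted reward can be replaced for a proportional fee. Thresholding the distribution of the current state to meet a prescribed probability is an idea of Alaei (2014), whose state counts consumed units.

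**Planning.** Problem (2) is a simultaneous search problem in the sense of Chade & Smith (2006). Solving it again after each observation is open-loop feedback control (Bertsekas, 2005). The lower bound in Theorem 4 combines the standard improvement property of that method with independent rounding. Our contribution there is the matching instance.

**Few Rounds.** Losses of order $1/r^2$ are familiar from priority service with $r$ classes (Wilson, 1989) and from auctions with few bid levels (Blumrosen et al., 2007). Alaei et al. (2022) study descending thresholds for identically distributed rewards with random tie-breaking. Theorem 5 gives the sharp worst-case constant for nonidentical distributions in a prescribed order.

## 7 Conclusion

When qualities are independent given the query, a cascade that skips but never reorders keeps three quarters of the optimal quality, and this fraction is exact. The cascade routing algorithm guarantees only $1-1/e$, while a few passes recover almost everything. These are worst-case statements and do not predict the ranking on a particular benchmark. We leave open the exact values of $\alpha_r$ for $r\ge2$, and the constant when the designer may choose one order for all queries.

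## A Quantile Cascades

All appendices use the following fact. Given the query, the decision to run $m_i$ and the history before that decision are determined by the strategy's coins and the other qualities. They are therefore independent of $q_i$.

*Proof of Theorem 1.* Fix $x$ and $z$. For a skip cascade, let $Y_i$ be its best quality among the first $i$ models, let $G_i=\Pr(Y_i\le z)$, and let $R_i$ be the event that it runs $m_i$. Then
$$G_i=G_{i-1}-p_i\Pr(R_i\cap\{Y_{i-1}\le z\}).$$
The last probability is at most $\min(u_i,G_{i-1})$. For the quantile cascade, the two events are nested and $\Pr(R_i)=u_i$, so equality holds. This proves (1). The map $f\mapsto f-p_i\min(u_i,f)$ is nondecreasing, so induction gives $G_i\ge F_i$ for all $i$. ∎

## B Fixed Order

We first bound both tails in terms of the same two numbers.

**Lemma 1.** *In the setting of Theorem 2, fix $x$ and $z$. There are $a,b\in[0,1]$ with*
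$$T_s\le a/\beta+b\qquad\text{and}\qquad T_{s'}\ge a+b-ab.$$

*Proof.* With $F_i$ as in (1), define
$$S=\{i:u_i\ge F_{i-1}\},\qquad a=\sum_{i\notin S}p_iu_i,\qquad b=1-\prod_{i\in S}(1-p_i).$$
In (1), a step $i\in S$ multiplies by $1-p_i$, and a step $i\notin S$ subtracts $p_iu_i$. Hence $a\le F_0-F_k\le1$, and
$$F_k=\prod_{i\in S}(1-p_i)-\sum_{i\notin S}p_iu_i\prod_{j\in S,\ j>i}(1-p_j)\le(1-b)-a(1-b).$$
This proves the second inequality.

If $s$ returns a quality above $z$, then either some $i\in S$ has $q_i>z$, or $s$ runs some $m_i$ with $i\notin S$ and $q_i>z$. Thus $T_s\le b+\sum_{i\notin S}\ell_ip_i$. For $i\notin S$ we have $u_i<F_{i-1}\le1$, so $u_i=\beta\ell_i$. The sum therefore equals $a/\beta$. ∎

*Proof of Theorem 2.* The expression $a+b-ab$ is nondecreasing in both variables on $[0,1]^2$. We may therefore decrease $a$ and $b$ until $a/\beta+b=T_s$. For $\beta=1$, this gives $T_{s'}\ge T_s-ab\ge T_s-T_s^2/4$.

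For general $\beta$, put $\alpha=1-1/(4\beta)$, and note that $\beta-\alpha=(2\beta-1)^2/(4\beta)\ge0$. Since $T_s\le1$, it suffices to show that
$$a+b-ab-\alpha(a/\beta+b)\ge0\qquad\text{for }0\le b\le1-a/\beta.$$
The left side is affine in $b$. At $b=0$ it equals $a(1-\alpha/\beta)\ge0$. At $b=1-a/\beta$ it equals $(1/4-a(1-a))/\beta\ge0$. ∎

*Proof of Theorem 3.* Apply Theorem 2 to an optimal strategy. The resulting cascade costs at most $\beta B$. Integrating over $z$ and averaging over $x$ proves the inequality.

For tightness, take $n$ weak models, each of cost $\varepsilon$ and correct with probability $\varepsilon$. Follow them by a strong model of cost $2\varepsilon$ that is correct with probability $p=1-1/(2\beta)$. Set $B=2\varepsilon+1-p$. Running the strong model and then the weak ones until a success costs at most $B$. Hence $\mathrm{OPT}(B)\ge1-(1-\varepsilon)^n$.

A skip cascade with cost at most $\beta B$ obtains a correct weak answer with probability at most $\beta B$. This event is independent of the strong model's outcome. Therefore
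$$\mathrm{OPT}_1(\beta B)\le p+(1-p)\beta B=1-\frac1{4\beta}+\varepsilon.$$
Let $n\to\infty$ and then $\varepsilon\to0$. ∎

## C Cascade Routing

### C.1 The Guarantee

Take an optimal strategy for budget $B$, with loads $\ell_i$ and tails $T$. Consider running each model independently with probability $\ell_i$. Since $T\le\sum_i\ell_ip_i$, the resulting tail is
$$1-\prod_i(1-\ell_ip_i)\ge1-e^{-T}\ge(1-1/e)T.$$
This random supermodel has quality $Q_0\ge(1-1/e)\mathrm{OPT}(B)$ and cost at most $B$.

Now run cascade routing with all prices equal to $\lambda$. From any state, its expected final quality minus $\lambda$ times its expected remaining cost is at least the maximum of (2). This follows by induction on the number of remaining models, because after running $m_i\in M$, the set $M\setminus\{i\}$ is still available. Thus, for every $\gamma$, its quality $Q$ and cost $C$ satisfy
$$Q-\lambda C\ge Q_0-\lambda B.\tag{3}$$

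There are finitely many states and supermodels. So finitely many breakpoints divide the positive prices into open intervals on which the strategy depends on neither $\lambda$ nor $\gamma$. At a breakpoint, $\gamma=0$ gives the strategy of the interval to its left, and $\gamma=1$ gives that of the interval to its right. The cost is continuous in $\gamma$, and it is zero for large $\lambda$.

By the intermediate value theorem, either some $(\lambda,\gamma)$ has $C=B$, or the strategy of the leftmost interval has $C<B$. In the first case, (3) gives $Q\ge Q_0$. In the second, the same follows by letting $\lambda\to0$ in (3). ∎

### C.2 The Matching Instance

Fix positive integers $K,W$ and $p\in(0,1)$. Put $h=-\ln(1-p)>p$ and $B=h/p$. The query $x$ is uniform on $\{1,\dots,W\}$, and there are three kinds of models.

- There are $\lceil p^{-2}\rceil$ *long shots*. Each costs $h$ and has quality $1$ with probability $p$, and $0$ otherwise.
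- There are $K$ *safe models*. Safe model $a$ has deterministic quality $v_a=a/K$ and cost $d_a=\sum_{i=0}^{a-1}1/(K-i)$. We set $v_0=d_0=0$.
- There are $W$ *delay models*. On query $x$, the first $x$ are free and have quality $2$ with probability $p$, and $0$ otherwise. The others have cost $1$ and quality $0$.

Running long shots until one succeeds is a skip cascade in every order. It costs at most $B$ and has quality at least $1-e^{-1/p}$.

Let $P$ be the piecewise linear function through the points $(d_a,v_a)$, extended by $1$ after $d_K$. Its slope on $(d_a,d_{a+1})$ is $1-v_a$, so it is concave and nondecreasing. This slope exceeds $1-P$ there, so $e^c(1-P(c))$ is strictly decreasing on $[0,d_K]$ and zero afterwards. Consequently,
$$1-(1-v_a)e^{-t}<P(d_a+t)\qquad(a<K,\ t>0).\tag{4}$$

**Lemma 2.** *Suppose all delay models fail on query $x$. At step $x+1$, cascade routing either stops or runs a safe model $a$ with $\lambda_{x+1}\ge1-v_a$. In the latter case, it stops no later than the next step $j$ with $\lambda_j\ge1-v_a$.*

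*Proof.* Until quality $2$ is observed, adding a free delay model strictly increases (2). These are the only free models, so they are run in steps $1,\dots,x$.

Let $\lambda=\lambda_{x+1}$. A maximizer at step $x+1$ contains no delay model and at most one safe model $a$, where $a=0$ means none. Suppose it also contains long shots of total cost $t>0$. If $a=K$, they add only cost. If $a<K$, the set's quality is the left side of (4), so its value is less than
$$P(d_a+t)-\lambda(d_a+t)\le\max_{0\le b\le K}(v_b-\lambda d_b).$$
Both cases contradict maximality. The selected set is therefore empty or consists of one safe model $a$. For $a<K$, comparison with safe model $a+1$ gives $\lambda\ge1-v_a$. For $a=K$, this inequality is trivial.

Consider a later step with $\lambda_j\ge1-v_a$. A long shot adds expected quality at most $(1-v_a)p<\lambda_jh$. A safe model $b>a$ adds at most
$$v_b-v_a\le(1-v_a)(d_b-d_a)<\lambda_jd_b.$$
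All other remaining models add nothing and have positive cost. The gain of a set is at most the sum of its members' gains, so the empty set is the unique maximizer. ∎

*Proof of the second part of Theorem 4.* Fix any hyperparameters with cost at most $B$. Let
$$A(x)=\min\{a\in\{0,\dots,K\}:\lambda_{x+1}\ge1-v_a\}.$$
Call $x$ *good* if $A(x')=A(x)$ for some $x'$ with $x<x'\le W$. At most $K+1$ queries are not good.

Suppose $x$ is good and all delay models fail. A safe model $a$ run at step $x+1$ has $a\ge A(x)=A(x')$, so $\lambda_{x'+1}\ge1-v_a$. By Lemma 2, the algorithm runs at most $W$ models in total.

A delay model succeeds with probability at most $Wp$. A long shot succeeds within the first $W$ steps with probability at most $Wp$. So, outside an event of probability $(K+1)/W+2Wp$, the returned quality is zero or that of a safe model. It is then at most $P$ evaluated at the total cost paid. Jensen's inequality gives
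$$\mathrm{CR}(B)\le P(B)+2(K+1)/W+4Wp.$$

Finally, $d_a\ge\ln\frac{K+1}{K+1-a}$ implies $v_a\le(1+1/K)(1-e^{-d_a})$. Since $1-e^{-c}$ is concave and increasing, $P(B)\le(1+1/K)(1-e^{-B})$. Let $p\to0$, so that $B\to1$, then $W\to\infty$, and then $K\to\infty$. The bound on $\mathrm{CR}(B)$ tends to $1-1/e$, while the quality of the skip cascade tends to $1$. ∎

## D Multiple Passes

### D.1 The Guarantee

Fix $x$ and $\lambda>0$. We begin with the reduction of Kleinberg et al. (2016). Choose $\sigma_i$ with $\mathbb E(q_i-\sigma_i)^+=\lambda c_i$, and put $\kappa_i=\min(q_i,\sigma_i)$. Suppose a strategy returns the answer of model $I$, with $q_I=\kappa_I=0$ if it returns none. Its tradeoff is
$$\mathbb E\Big[q_I-\sum_{i\text{ run}}(q_i-\sigma_i)^+\Big]\le\mathbb E\kappa_I.\tag{5}$$
Equality holds if every model that is run and has $q_i>\sigma_i$ is the one returned. In particular, no tradeoff exceeds $\mathbb E\max(0,\kappa_1,\dots,\kappa_k)$.

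Discard the models with $\sigma_i<0$, which leaves this bound unchanged. If none remain, there is nothing to prove. To remove ties, draw independent $\xi_i$ uniformly from $[0,\delta]$ in advance. Let $Z_i=\kappa_i+\xi_i$ and $Z=\max_iZ_i$, and let $H$ be the continuous distribution function of $Z$.

Given thresholds $z_1>\dots>z_r\ge0$, consider the following cascade. In pass $j$, it scans the models in order and runs $m_i$ if $\sigma_i+\xi_i>z_j$ and $m_i$ has not yet been run. It stops at the first $i$ with $Z_i>z_j$ and returns that answer. A model that it declines to run cannot satisfy this condition.

A newly run model with $q_i>\sigma_i$ causes an immediate stop, so (5) holds with equality. The tradeoff is therefore at least $\mathbb EZ_I-\delta$, where $Z_I=0$ if no model is accepted. Returning the best answer seen can only improve it.

**Lemma 3.** *Let $z\ge0$ and $S=H(z)$. If $z<z_r$, then $\Pr(Z_I\le z<Z)\le H(z_r)-S$. If $z_j\le z<z_{j-1}$, where $z_0=\infty$, and $S>0$, then*
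$$\Pr(Z_I\le z<Z)\le(H(z_{j-1})-S)(1-H(z_j)/S).$$

*Proof.* If $Z$ exceeds a threshold, so does $Z_I$. This proves the first claim. In the second case, it shows that the event requires both $z<Z\le z_{j-1}$ and some $Z_i\in(z_j,z]$.

Let $Z_i'=Z_i$ if $Z_i\le z$. Otherwise, draw $Z_i'$ independently from the law of $Z_i$ conditioned on $Z_i\le z$. The vector $(Z_i')_i$ is independent of $(\max(Z_i,z))_i$. The first requirement depends only on the latter vector and has probability $H(z_{j-1})-S$. The second implies $\max_iZ_i'>z_j$, which has probability $1-H(z_j)/S$. ∎

Let $\Delta=\pi/r$ and draw $U$ uniformly from $(0,1)$. Put $t_j=(j-1+U)\Delta$ for $1\le j\le r$, together with $t_0=0$ and $t_{r+1}=\pi$.

**Lemma 4.** *Let $r\ge2$ and $t\in(0,\pi)$, and let $j$ be the random index with $t_{j-1}<t\le t_j$. Then*
$$\mathbb E\big[(\cos t_{j-1}-\cos t)(\cos t-\cos t_j)\big]\le(1-\operatorname{sinc}\Delta)\sin^2t.$$

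*Proof.* First extend $t_1,\dots,t_r$ to an equally spaced grid on the whole line. The neighbors of $t$ are then $t-a$ and $t+\Delta-a$, with $a$ uniform on $(0,\Delta)$. Direct integration gives
$$\mathbb E[\cos(t-a)+\cos(t+\Delta-a)]=2\cos t\operatorname{sinc}\Delta,$$
$$\mathbb E[\cos(t-a)\cos(t+\Delta-a)]=\tfrac12(\cos\Delta+\cos2t\operatorname{sinc}\Delta).$$
For the extended grid, the expectation in the lemma therefore equals $(1-\operatorname{sinc}\Delta)\sin^2t-D$, where $D=(2+\cos\Delta-3\operatorname{sinc}\Delta)/2$. Evaluating this identity at $t=0$ shows that
$$D=\frac1\Delta\int_0^\Delta(1-\cos v)(1-\cos(\Delta-v))\,dv.$$
For $t<\Delta$, replacing a negative left neighbor by $t_0=0$ increases the expectation by
$$\frac1\Delta\int_0^{\Delta-t}(1-\cos v)(\cos t-\cos(\Delta-v))\,dv\le D.$$
The correction for $t>\pi-\Delta$ is symmetric. Since $\Delta\le\pi/2$, at most one of the two corrections applies. ∎

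*Proof of the lower bounds in Theorem 5.* Choose the thresholds so that $H(z_j)=(1+\cos t_j)/2$. For a level $z$ with $S=H(z)\in(0,1)$, write $S=(1+\cos t)/2$, so that $\sin^2t=4S(1-S)$. Lemmas 3 and 4 give
$$\Pr(Z_I\le z<Z)\le\frac{(1-\operatorname{sinc}\Delta)\sin^2t}{4S}=(1-\operatorname{sinc}\Delta)\Pr(Z>z).$$
The final bound also holds for $S=0$, because $\mathbb EH(z_r)=(1-\operatorname{sinc}\Delta)/2$. It is trivial for $S=1$.

Integrating over $z$ yields $\mathbb EZ_I\ge\operatorname{sinc}(\Delta)\,\mathbb EZ$. Averaging over $x$ and letting $\delta\to0$ proves $\rho_r\ge\operatorname{sinc}(\pi/r)$.

An $r$-pass cascade is a mixture of finitely many deterministic ones. Linear programming duality and $\rho_r\le1$ therefore give
$$\mathrm{OPT}_r(B)=\inf_{\lambda>0}\big(\tau_r(\lambda)+\lambda B\big)\ge\rho_r\inf_{\lambda>0}\big(\tau(\lambda)+\lambda B\big)=\rho_r\,\mathrm{OPT}(B).$$
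Hence $\alpha_r\ge\rho_r$. ∎

### D.2 The Matching Instance

Fix $L>1$ and $\eta>0$, and let $G(z)=z^2/(1+z^2)$. For a positive integer $n$, define $p$ and $1/L=w_0<\dots<w_n=L$ by
$$(1-p)^n=G(1/L)/G(L),\qquad G(w_i)=G(L)(1-p)^{n-i}.$$
There is one query. Model $m_i$, for $1\le i\le n$, costs $p\eta$ and succeeds with probability $p$. Its quality is $w_i+\eta$ on success and $0$ otherwise.

Let $V$ be the largest $w_i$ among the successful models, or $0$ if there is none. Then $\Pr(V\le w_i)=G(w_i)/G(L)\ge G(w_i)$. The mesh of the $w_i$ tends to zero as $n\to\infty$, so
$$\mathbb EV\le\int_0^\infty(1-G(z))\,dz+o(1)=\pi/2+o(1).$$

The expected cost of any strategy is $\eta$ times its expected number of successful runs. Running the models in decreasing order until a success therefore has cost $B\le\eta$ and quality $\mathbb EV+B$. Together with (5), this gives $\tau(1)=\mathbb EV$.

Consider a deterministic $r$-pass cascade, and list the models it runs when all of them fail. Label each model by its pass in this list, using $r+1$ for omitted models. Let $V'$ be the value $w_i$ of the first success in the list, or $0$ if there is none.

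Quality minus $\eta$ times the number of successful runs equals $V'$ if there is at most one successful run. Otherwise it is at most $V-\eta$. Hence
$$\tau(1)-\tau_r(1)\ge\min_{\text{labelings}}\mathbb E\min(V-V',\eta).\tag{6}$$

**Lemma 5.** *The minimum in (6) is attained by labels that are nonincreasing in the model index.*

*Proof.* Suppose $m_i$ has a smaller label than $m_{i+1}$, and exchange their labels. This exchanges their positions, where an omitted model is regarded as occupying a position that is never reached. We show that the objective does not increase.

Condition on the outcomes of the other models. Let $y$ be the largest value among their successes, or $0$ if there is none. If both or neither of $m_i,m_{i+1}$ succeed, then $V$ is unchanged and $V'$ does not decrease.

There remain two equally likely outcomes in which exactly one of them succeeds. The exchange affects neither outcome if another success precedes the earlier position. The same holds if the later position is in the list and no other success precedes it. In all other cases, match the outcomes before and after the exchange by the position of the success.

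- If the earlier position succeeds, $V-V'$ changes from $(y-w_i)^+$ to $(y-w_{i+1})^+$.
- If the later position succeeds, $V'$ is unchanged and $V$ changes from $\max(y,w_{i+1})$ to $\max(y,w_i)$.

In neither case does $V-V'$ increase. Finitely many exchanges sort the labels. ∎

**Lemma 6.** *Let $N=r+1+\lfloor L/\eta\rfloor$, $\Theta=\arctan L-\arctan(1/L)$ and $g(t)=t-\sin t\cos t$. As $n\to\infty$,*
$$\tau(1)-\tau_r(1)\ge N\,g(\Theta/N)-o(1).$$

*Proof.* Take sorted labels. Cut the sequence $1,\dots,n$ wherever the label or $\lfloor w_i/\eta\rfloor$ changes. This gives at most $N$ blocks, and the values within a block differ by less than $\eta$.

Consider the highest block that contains a success. Its highest successful value is $V$, and its lowest successful value is at least $V'$. So $\min(V-V',\eta)$ is at least the difference between these two values.

For a block $(a,b]$ and $a\le i<b$, the gap $w_{i+1}-w_i$ contributes to this difference exactly when there is no success above $b$, at least one in $(i,b]$, and at least one in $(a,i]$. This event has probability
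$$\frac{G(w_b)-G(w_i)}{G(L)}\Big(1-\frac{G(w_a)}{G(w_i)}\Big).$$
Since $G(L)\le1$, the expected contribution of the block is at least a left Riemann sum for
$$\int_{w_a}^{w_b}(G(w_b)-G(z))\Big(1-\frac{G(w_a)}{G(z)}\Big)dz.$$
The integrands are uniformly Lipschitz on $[1/L,L]$. The total error is therefore $o(1)$, uniformly over the cuts.

Substitute $z=\tan\phi$, with endpoints $\phi_a$ and $\phi_b$. Then $G(z)=\sin^2\phi$, and the integral becomes
$$\int_{\phi_a}^{\phi_b}\Big(1-\frac{\sin^2\phi_a\sin^2\phi_b}{\sin^2\phi}-\frac{\cos^2\phi_a\cos^2\phi_b}{\cos^2\phi}\Big)d\phi=g(\phi_b-\phi_a).$$
The angular widths of the blocks sum to $\Theta$. Since $g$ is convex on $[0,\pi/2]$ and $g(0)=0$, these integrals sum to at least $Ng(\Theta/N)$. The claim follows from (6) and Lemma 5. ∎

*Proof of the upper bounds in Theorem 5.* First take $\eta>L$, so that $N=r+1$. Letting $n\to\infty$ and then $L\to\infty$ gives
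$$1-\rho_r\ge\frac{2(r+1)}{\pi}\,g\Big(\frac{\pi}{2(r+1)}\Big)=1-\operatorname{sinc}\frac{\pi}{r+1}.$$

For the budget $B\le\eta$ defined above, we have $\mathrm{OPT}(B)=\tau(1)+B$ and $\mathrm{OPT}_r(B)\le\tau_r(1)+B$. Letting $n\to\infty$ therefore gives
$$1-\alpha_r\ge\frac{N\,g(\Theta/N)}{\pi/2+\eta}.$$
Choose $L=r^{1/3}$ and $\eta=r^{-1/3}$. As $r\to\infty$, we have $N/r\to1$ and $\Theta\to\pi/2$. Since $g(t)=2t^3/3+O(t^5)$, the right side equals $(\pi^2/6+o(1))/r^2$. This matches the bound $1-\alpha_r\le1-\operatorname{sinc}(\pi/r)\le\pi^2/(6r^2)$ from App. D.1. ∎
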